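# Convexity Decides When Excitatory Point Processes Can Be Steered

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller watches an excitatory point process on a network and may delete $K$ edges at every step. How close can an efficient controller come to the optimal feedback policy? We answer this for nonlinear Hawkes networks, for every nondecreasing Lipschitz link function. If the link is convex, a polynomial-time policy averts at least half as many events as the optimal policy, and a fraction arbitrarily close to $1-1/e$ when $K$ is large, up to an additive sampling error. This holds on every graph and for every horizon, and it extends to neural jump ODEs with nonnegative weights and convex activations. Unless $\mathrm{NP}=\mathrm{RP}$, no nonconstant link admits a ratio above $1-1/e$, and no nonconvex link admits any positive ratio. The policy can be amortized across networks by supervised regression. By contrast, mean-field lookahead has no constant ratio, even for linear Hawkes processes.

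## 1 Introduction

Infections, congestion and rumors spread because each event makes further events more likely. An authority can often interrupt a few channels of spread at a time, for example by suspending flights, and can revise its choice as counts arrive. Song et al. (2024) formulated this as a reinforcement learning problem. They model the counts by a networked jump ODE, plan edge deletions on its mean-field approximation, and share one policy across regions.

Their theory bounds the error in predicting the cost. It leaves open whether the resulting policy, or any efficient policy, comes close to the best one. The state is high-dimensional, the actions are subsets of edges, and the value of a deletion depends on how the controller will react to events that have not yet happened. Greedy guarantees are known for one-time edge deletion in related diffusion models. To our knowledge, no constant-factor guarantee was known for the feedback problem, even with linear dynamics.

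We approach the problem through counterfactuals. Alongside the real process, the controller maintains *shadow* processes that contain the events its deletions have prevented. Each part of the budget is assigned using its own shadow. Given one shadow, the next is a binomial thinning of it, and thinning preserves the convexity needed for diminishing returns. We call the method Nested Shadow Intervention (NSI).

Our contributions are as follows.

- **A guarantee against all feedback policies.** For convex dynamics, NSI attains ratio $1/2$ for every $K$ and approaches $1-1/e$ for large $K$. No stability or weak-coupling condition is needed (Theorem 1).
- **Amortization.** Learned scores can replace simulation, and their errors only add up (Corollary 1).
- **A dichotomy.** Unless $\mathrm{NP}=\mathrm{RP}$, a constant ratio is attainable if and only if the link is convex, and $1-1/e$ cannot be exceeded (Theorem 2).
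- **A limit of mean-field planning.** It can avert a vanishing fraction of the optimum even when all its predictions are unbiased (Theorem 3).

## 2 Preliminaries

**Environment.** There are $N$ nodes and times $t=0,\dots,T$. The directed edge set $\mathcal E_t$ may change with time and may contain self-loops. Node $n$ has a latent state $h_n^t\in\mathbb R_+^D$, whose initial value is given. If the edges $A^t$ are deleted at time $t$, then

$$x_n^t\sim \mathrm{Poi}\big(\lambda_n(h_n^t)\big)\quad\text{independently over } n, \tag{1}$$

$$h_n^{t+1}=\Psi_n\Big(\sum_{e=(n',n)\in\mathcal E_t\setminus A^t}\phi_e(h_{n'}^t,x_{n'}^t)\Big). \tag{2}$$

Here $\phi_e$ is the jump carried by edge $e$, and $\Psi_n$ is the ODE flow between jumps. All these maps are known and take nonnegative values. Bold letters denote network-wide vectors, and vector inequalities are coordinatewise.

**State and action.** At each time $t<T$ the controller sees $\mathbf y^t=(\mathbf h^t,\mathbf x^t)$. It deletes, for that step only, at most $K$ edges from a set $\mathcal C_t\subseteq\mathcal E_t$ of deletable edges. We write $M=\max_t|\mathcal C_t|$ and assume $K\le M$. Policies may be randomized and may use the whole history.

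**Objective.** For $\gamma\in(0,1]$, the cost of a run is $\sum_{t=0}^T\gamma^t\sum_n x_n^t$. Let $J(\pi)$ be its mean under policy $\pi$, and let $J^*=\inf_\pi J(\pi)$. Without intervention, let $J_0$ be its mean and $\sigma^2<\infty$ its second moment. Performance is the number of events averted,

$$R(\pi)=J_0-J(\pi),\qquad R^*=J_0-J^*.$$

This corresponds to the reduced intensity reported by Song et al.

**Hawkes networks.** A *link* is a nondecreasing Lipschitz function $f:\mathbb R\to\mathbb R_+$ that can be evaluated in polynomial time. An *$f$-Hawkes network* has

$$\Psi_n=\mathrm{id},\qquad \phi_e(h,x)=B_eh+d_ex,\qquad \lambda_n(h)=f(b_n+w_n^\top h),$$

where $B_e,d_e,w_n$ have nonnegative entries and $b_n\in\mathbb R$. The latent state can store past inputs, so this includes discrete-time Hawkes processes with arbitrary nonnegative kernels. The network is *linear* if $f(s)=\max(s,0)$ and all $b_n\ge0$.

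## 3 Model-Based Planning

### 3.1 Environment Model: Convex Jump ODEs

**Definition 1 (Convex Environment).** Four vectors form a *convex quadruple* if

$$z_1\le z_2\le z_4,\qquad z_1\le z_3\le z_4,\qquad z_2+z_3\le z_1+z_4 .$$

A map is *directionally convex* if it sends convex quadruples to convex quadruples. Such a map is nondecreasing. The environment is *convex* if every $\lambda_n$, $\phi_e$ and $\Psi_n$ is directionally convex.

Hawkes networks with convex links are convex environments. So are neural jump ODEs built from nonnegative weights, arbitrary biases, linear decay, and softplus, ReLU or exponential activations (Proposition 1).

Even in this class, one cannot fix the randomness and obtain a submodular problem. Suppose a node has intensity $\max(|S|-1,0)$, where $S\subseteq\{1,2,3\}$ is its set of open incoming edges. Suppose its counts $X(S)$ could be coupled to be supermodular in $S$ almost surely. Then $X(123)\ge X(ij)+X(ik)$ for distinct $i,j,k$. Both sides have mean $2$, so all three inequalities are equalities. This forces the Poisson variable $X(123)$ to be even, a contradiction. NSI avoids the obstruction by coupling only a nested chain of processes.

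### 3.2 Online Planning: Nested Shadow Intervention

NSI divides the budget into layers of sizes $k_1,\dots,k_m$. It keeps copies $0,\dots,m$ of the process, all started from $\mathbf h^0$. Copy $r$ undergoes the deletions of layers $1,\dots,r$. Thus copy $0$ is uncontrolled and copy $m$ is the real system.

> **Algorithm 1: NSI at time $t$**
>
> 1. Observe the real counts $\mathbf x_m^t$. For $r=m,\dots,1$, use independent draws to set
> $$\mathbf x_{r-1}^t=\mathbf x_r^t+\mathrm{Poi}\big(\boldsymbol\lambda(\mathbf h_{r-1}^t)-\boldsymbol\lambda(\mathbf h_r^t)\big).$$
> 2. Set $A_0^t=\emptyset$. For $r=1,\dots,m$, start from $A=A_{r-1}^t$. Add to $A$ an edge of $\mathcal C_t$ with the largest estimated score $g_r^t(e\mid\mathbf y_r^t,A)$, and do this $k_r$ times. Call the result $A_r^t$.
> 3. Delete $A_m^t$ in the real network. Advance each copy $r$ by (2), using $A_r^t$.

The estimates of layer $r$ may depend only on $t$, the current states of copies $0,\dots,r$, the edges already chosen at time $t$, and fresh randomness. In particular, a layer never reacts to later layers.

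**Scores.** Fix $r$, $t$, and the current states and deletions of copies $0,\dots,r-1$. Take $\mathbf y\le\mathbf y_{r-1}^t$ and $A\supseteq A_{r-1}^t$. A *follower* starts from $\mathbf y$, deletes $A$ now, and afterwards deletes whatever copy $r-1$ deletes. Its counts are coupled to those of copy $r-1$ as in Step 1. Let $Q_r^t(\mathbf y,A)$ be its expected cost from times $t+1,\dots,T$, and define

$$g_r^t(e\mid\mathbf y,A)=Q_r^t(\mathbf y,A)-Q_r^t(\mathbf y,A\cup\{e\}).$$

The expectation uses the actual, possibly inexact, rules of the earlier layers.

The *regret* of a selection is the largest score minus the score of the chosen edge. Let $\varepsilon_r$ be the expected total regret of layer $r$ over all times. Put

$$\alpha_m=\max\Big\{\frac12,\ 1-\frac1e-\frac1m\Big\}.$$

**Theorem 1 (Approximation of the Optimal Feedback Policy).** *In a convex environment, the NSI policy $\pi$ has the following properties.*

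1. *For any layer sizes and any score estimates,*
$$J(\pi)-J^*\le R^*\prod_{r=1}^m\frac{K}{K+k_r}+\sum_{r=1}^m\varepsilon_r. \tag{3}$$
2. *Let $m\le K$, split $K$ into $m$ layers as evenly as possible, and let $\zeta\in(0,1)$. With Monte Carlo scores,*
$$R(\pi)\ge\alpha_mR^*-\zeta\sigma,$$
*and each decision uses $(2MT/\zeta)^{O(m)}$ simulated steps of the dynamics.*

The proof is in Appendix C. Inequality (3) also covers larger budgets. With $m$ layers of size $K$ and exact scores, the cost exceeds the optimum for budget $K$ by at most $2^{-m}R^*$.

**Linear networks.** With one layer, no simulation is needed. Set $\nu_n^T=\gamma^Tw_n$ and

$$\nu_n^t=\gamma^tw_n+\sum_{e=(n,n')\in\mathcal E_t}(B_e+d_ew_n^\top)^\top\nu_{n'}^{t+1}.$$

The uncontrolled cost-to-go is affine in $\mathbf h^t$ with gradient $\boldsymbol\nu^t$. An undeleted edge $e=(n,n')$ therefore has score $(\nu_{n'}^{t+1})^\top\phi_e(h_n^t,x_n^t)$. Deleting the $K$ edges of highest score averts at least $R^*/2$ events, with no additive error.

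## 4 Scaling Across Networks: Amortized Scores

Nested simulation can be replaced by learning. Draw tasks from any distribution over convex environments with common $K$ and $T$ and with $\mathbb E\sigma^2<\infty$. The graphs may have different sizes.

Index the selections by layer $r$, time $t$ and position $j\le k_r$. Fit their score models $\hat g$ in lexicographic order. The difference between the costs of two followers is an unbiased label for $g$, and it takes one forward simulation with the layers already trained. The inputs and labels of each model depend only on earlier models. Hence each model can be trained on exactly the distribution it meets at deployment.

Let $\ell_{r,t,j}=\mathbb E\sum_{e\in\mathcal C_t}(\hat g(e)-g(e))^2$ be the excess squared loss on that distribution.

**Corollary 1 (Amortized Guarantee).** *With the layer sizes of Theorem 1(2), and expectations taken over tasks,*

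$$\mathbb E\,R(\pi)\ge\alpha_m\,\mathbb E\,R^*-2\sum_{r,t,j}\sqrt{\ell_{r,t,j}}.$$

*Proof.* The regret of a selection is at most $2\max_e|\hat g(e)-g(e)|$. By Jensen's inequality its mean is at most $2\sqrt{\ell_{r,t,j}}$. Average (3) over tasks and use the bound (7) in Appendix C. ∎

A deployed step costs $m$ shadow updates and $K$ evaluations of a score model. If the models are permutation equivariant and ties are broken uniformly, then every step of Algorithm 1 commutes in law with relabeling the nodes.

## 5 Theoretical Evaluation

### 5.1 Which Links Can Be Steered

Call a link $f$ *$\alpha$-steerable at budget $K$* if a randomized algorithm achieves $R(\pi)\ge\alpha R^*-\zeta\sigma$ on every $f$-Hawkes network with rational parameters. Its running time must be polynomial in the input size, $T$ and $1/\zeta$.

**Theorem 2 (Steering Dichotomy).** *Let $f$ be a nonconstant link.*

1. *If $f$ is convex, then for every fixed $m$ it is $\alpha_m$-steerable at every budget $K\ge m$. The budget may be part of the input.*
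2. *Unless $\mathrm{NP}=\mathrm{RP}$, $f$ is not $(1-1/e+\delta)$-steerable for any fixed $K$ and $\delta>0$.*
3. *If $f$ is not convex, then unless $\mathrm{NP}=\mathrm{RP}$ it is not $\alpha$-steerable for any fixed $K$ and $\alpha>0$. This remains true if the algorithm may use any fixed budget $K'\ge K$.*

The proof is in Appendix D. Linear and softplus Hawkes networks thus have optimal ratio $1-1/e$ in the limit of large budgets. Sigmoid and all other bounded nonconstant links have optimal ratio zero. One interval of nonconvexity is enough, however slight.

### 5.2 Comparison with Mean-Field Lookahead

Consider an idealized form of the planner of Song et al. At each step it replaces future counts by their intensities. It then finds the best deletion sequence for the entire remaining horizon and executes the first action. Call this policy $\pi_{\mathrm{MF}}$. In a linear network it predicts the expected cost of every fixed sequence exactly.

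**Theorem 3 (Failure of Mean-Field Lookahead).** *For every $\delta>0$ there is a linear network with $K=D=\gamma=1$ on which $R^*>0$ and $R(\pi_{\mathrm{MF}})\le\delta R^*$.*

The planner lets events pass because it intends to intercept their effects later. It then reassigns that later deletion to a new outbreak, and repeats the mistake. Appendix E gives the construction.

## 6 Conclusions

Convexity of the link separates the Hawkes networks that can be steered efficiently from those that cannot. On the convex side, nested shadows reach the best possible ratio for large budgets, and their scores can be learned by regression. The results also suggest a modeling choice: a neural environment with nonnegative weights and convex activations comes with a planning guarantee.

## Appendix A: Related Work

**Control of Point Processes.** Farajtabar et al. (2014) shape linear Hawkes processes through their baselines, on which the mean activity depends linearly. Farajtabar et al. (2017) and Upadhyay et al. (2018) use reinforcement learning. We study the edge-deletion problem of Song et al. (2024), whose controls enter multiplicatively.

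**Network Intervention.** The closest guarantees we know concern a single set of deletions. They cover Markovian evaders (Gutfraind et al., 2009), the linear threshold model (Khalil et al., 2014), and a supermodular upper bound on SIR spread (Yi et al., 2020). Drakopoulos et al. (2014) give a feedback curing policy for SIS epidemics when the budget is at least of the order of the cutwidth.

**Greedy Methods and Simulation.** The ratio $1/2$ for one greedy pass goes back to Fisher et al. (1978). Repeating small passes to approach $1-1/e$ is an idea of Badanidiyuru and Vondrák (2014), and our recursion has the same form as theirs. Baek et al. (2023) analyze one step of policy iteration from the null policy for independent patients. Cetin et al. (2025) use nested simulation for online packing with exogenous inputs. Lemma 3 is a performance difference identity (Kakade and Langford, 2002). Section 4 uses forward training (Ross and Bagnell, 2010).

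**Convexity and Coupling.** The Poisson embedding is standard (Brémaud and Massoulié, 1996). Proposition 1 and Lemma 1 belong to the theory of stochastic convexity (Shaked and Shanthikumar, 1988; Meester and Shanthikumar, 1993). Mossel and Roch (2010) also prove diminishing returns with a coupling adapted to the sets being compared. Our weight constraints resemble those of Amos et al. (2017). The new step is the chain of shadows, which a controller can generate online and which preserves diminishing returns under feedback.

## Appendix B: Limitations

For a fixed budget $K$, the upper and lower ratios for convex links differ by up to $1/K$, and we do not close this gap. The exponent of the Monte Carlo running time grows with $m$, and the term $\zeta\sigma$ matters when $R^*$ is tiny compared with $\sigma$. Corollary 1 does not assert that a small network can fit the scores. Averting a constant fraction of $R^*$ need not contain a supercritical outbreak. We do not treat inhibition, unknown dynamics or unequal deletion costs.

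## Appendix C: Technical Details of Nested Shadow Intervention

**Proposition 1.** *The following maps are directionally convex:*

1. *affine maps with nonnegative linear part;*
2. *nondecreasing convex functions of one variable;*
3. *the product of two nonnegative variables;*
4. *compositions, concatenations and pointwise limits of directionally convex maps;*
5. *the flow of $\dot h=F(h)-\beta h$ on $\mathbb R_+^D$, where $\beta\ge0$ and $F$ is nonnegative, Lipschitz and directionally convex.*

*Proof.* Items 1 and 4 follow from the definition. The order relations in items 2 and 3 follow from monotonicity. For item 2, convexity gives

$$f(z_4)\ge f(z_2+z_3-z_1)\ge f(z_2)+f(z_3)-f(z_1).$$

For item 3, use $z_4\ge z_2+z_3-z_1$ and the same bound for $z'$ to get

$$z_1z_1'+z_4z_4'-z_2z_2'-z_3z_3'\ge(z_2-z_1)(z_3'-z_1')+(z_3-z_1)(z_2'-z_1')\ge0.$$

For item 5, the Euler step $h\mapsto(1-\eta\beta)h+\eta F(h)$ is directionally convex for small $\eta$. The flow is a limit of compositions of such steps. ∎

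In a convex environment, the update (2) is therefore directionally convex jointly in the state and the indicators of open edges.

**Lemma 1.** *Let $(p_1,\dots,p_4)$ be a convex quadruple in $[0,1]$, and let $x\in\mathbb N$. The four laws $\mathrm{Bin}(x,p_i)$ have a coupling that is almost surely a convex quadruple.*

*Proof.* Throw $x$ independent uniform points into $[0,1]$. Count the points in

$$[0,p_1],\qquad[0,p_2],\qquad[0,p_1]\cup(p_2,\,p_2+p_3-p_1],\qquad[0,p_4].$$

These sets have the required lengths, and their indicators form a convex quadruple at every point. ∎

**A common probability space.** Let $\Pi_n^t$ be independent unit-rate Poisson processes on $\mathbb R_+$. Give every decision rule its own independent random seed at each time. A *trajectory* follows (2) with

$$x_n^t=\Pi_n^t\big((0,\lambda_n(h_n^t)]\big).$$

Its deletions at time $t$ may depend only on the Poisson processes and seeds up to time $t$. Induction on $t$ gives the following monotonicity.

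> (M) If the deletions of one trajectory always contain those of another, then its state is always at most the other's state.

In particular, the Poisson means in Step 1 are nonnegative. Since the $\Pi_n^t$ have independent increments, the copies in Algorithm 1 have the same joint law as the corresponding trajectories. We therefore work on this space, and drive followers by the same $\Pi_n^t$.

**Lemma 2 (Diminishing Returns Under Feedback).** *If $\mathbf y'\le\mathbf y\le\mathbf y_{r-1}^t$ and $A'\supseteq A\supseteq A_{r-1}^t$, then*

$$0\le g_r^t(e\mid\mathbf y',A')\le g_r^t(e\mid\mathbf y,A).$$

*Proof.* Condition on the entire future of copies $0,\dots,r-1$, including their deletions. For $s>t$, let $\bar\lambda_n^s$ and $\bar x_n^s$ be the intensity and count of copy $r-1$ at node $n$.

These copies read $\Pi_n^s$ only through its counts on intervals that contain $(0,\bar\lambda_n^s]$. The endpoints of those intervals are determined before time $s$. Their decisions use no information from later copies. Hence, under the conditioning, the $\bar x_n^s$ points in $(0,\bar\lambda_n^s]$ are independent and uniform, independently over $(n,s)$.

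A follower is now a Markov chain whose future deletions are fixed. By (M), its intensity $\lambda$ at $(n,s)$ is at most $\bar\lambda_n^s$. Its count there has law $\mathrm{Bin}(\bar x_n^s,\lambda/\bar\lambda_n^s)$, and is zero if $\bar\lambda_n^s=0$.

Start four followers from

$$(\mathbf y',A'\cup\{e\}),\qquad(\mathbf y',A'),\qquad(\mathbf y,A\cup\{e\}),\qquad(\mathbf y,A).$$

Their states and open-edge indicators form a convex quadruple. So do their next latent states and intensities. Couple their next counts by Lemma 1, independently over nodes. This preserves the conditional law of each follower, and the new states again form a convex quadruple. All later deletions are common to the four followers, so the argument repeats up to time $T$.

Their costs thus satisfy $0\le c_2-c_1\le c_4-c_3$ almost surely. Take expectations. ∎

Let $J_r$ be the expected cost of copy $r$.

**Lemma 3.** *Let a trajectory have states $\tilde{\mathbf y}^t$, deletions $\tilde A^t\supseteq A_{r-1}^t$ and expected cost $\tilde J$. Then*

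$$J_{r-1}-\tilde J=\sum_{t<T}\mathbb E\big[Q_r^t(\tilde{\mathbf y}^t,A_{r-1}^t)-Q_r^t(\tilde{\mathbf y}^t,\tilde A^t)\big].$$

*Proof.* Let hybrid $t$ delete $\tilde A^s$ for $s<t$ and $A_{r-1}^s$ for $s\ge t$. Hybrid $0$ is copy $r-1$, and hybrid $T$ is the given trajectory.

Hybrids $t$ and $t+1$ have the same states through time $t$. From there they are followers started at $(\tilde{\mathbf y}^t,A_{r-1}^t)$ and $(\tilde{\mathbf y}^t,\tilde A^t)$. Future Poisson processes and seeds are independent of the past. The difference of their expected costs is therefore the $t$-th summand. Sum over $t$. ∎

We can now prove **Theorem 1**.

*Proof of part 1.* Fix a layer $r$ and write $k=k_r$. Let $G^t$ be the sum of the scores of its $k$ selections at time $t$, and let $\rho^t$ be the sum of their regrets. The scores telescope, so Lemma 3 applied to copy $r$ gives

$$J_{r-1}-J_r=\sum_t\mathbb E\,G^t. \tag{4}$$

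By Lemma 2, the largest score can only decrease as edges are added. Thus

$$k\max_e g_r^t(e\mid\mathbf y_r^t,A_r^t)\le G^t+\rho^t. \tag{5}$$

Now run any policy $\pi'$ with budget $K$ on its own trajectory, and let $O^t$ be its deletions. Form a further trajectory that deletes $\tilde A^t=A_r^t\cup O^t$. By (M), we have $\tilde J\le J(\pi')$ and $\tilde{\mathbf y}^t\le\mathbf y_r^t$.

Pass from $A_{r-1}^t$ to $\tilde A^t$ one edge at a time. First add the selections of layer $r$ in their order, and then add $O^t$. Lemma 2 bounds each resulting decrease of $Q_r^t$, so

$$Q_r^t(\tilde{\mathbf y}^t,A_{r-1}^t)-Q_r^t(\tilde{\mathbf y}^t,\tilde A^t)\le G^t+K\max_e g_r^t(e\mid\mathbf y_r^t,A_r^t).$$

Sum over $t$, apply Lemma 3, (4) and (5), and take the infimum over $\pi'$. This gives

$$J_{r-1}-J^*\le\Big(1+\frac Kk\Big)(J_{r-1}-J_r)+\frac Kk\,\varepsilon_r.$$

Equivalently,

$$J_r-J^*\le\frac{K}{K+k_r}\,(J_{r-1}-J^*+\varepsilon_r). \tag{6}$$

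Since $J_0-J^*=R^*$ and $J_m=J(\pi)$, iterating (6) proves (3). ∎

*Proof of part 2.* Put $u_r=k_r/K$. Then $\sum_r u_r=1$ and $u_r\le2/m$. We have $\prod_r(1+u_r)\ge2$, and also $\ln(1+u)\ge u-u^2/2$. Hence

$$\prod_r\frac1{1+u_r}\le\min\{1/2,\ e^{-1+1/m}\}\le1-\alpha_m. \tag{7}$$

At each selection, estimate every $Q_r^t(\mathbf y_r^t,A\cup\{e\})$ from $S$ independent simulations, and choose the smallest estimate. A simulation runs the follower together with copies $0,\dots,r-1$, which use their own Monte Carlo rules. The estimates are therefore unbiased.

By (M), the follower's cost is at most the future cost of copy $0$. Let $v$ be the conditional second moment of the latter, so that $\mathbb Ev\le\sigma^2$. Each estimate has conditional variance at most $v/S$. The largest of the $M$ errors thus has conditional mean at most $\sqrt{Mv/S}$. Regret is at most twice this error, and there are at most $KT$ selections. Therefore

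$$\sum_r\varepsilon_r\le2KT\sigma\sqrt{M/S}.$$

This is at most $\zeta\sigma$ for $S=\lceil4MK^2T^2/\zeta^2\rceil$.

Finally, let $\tau_r$ be the number of simulated steps needed to advance copies $0,\dots,r$ once. Then $\tau_0=1$ and $\tau_r\le(1+k_rMST)(\tau_{r-1}+1)$. It follows that $\tau_m\le(4KMST)^m$. ∎

## Appendix D: Technical Details of the Dichotomy

### D.1 Convex Links

Part 1 of Theorem 2 follows from Proposition 1 and Theorem 1. Only numerical precision needs comment. Since $f$ is Lipschitz, $\sigma$ is finite, and all counts have polynomially many bits except with exponentially small probability. Every simulated count is built from Poisson draws whose means are intensities or differences of intensities. Polynomial precision therefore changes the law of a run by an exponentially small total variation distance $\eta$. By (M) and Cauchy–Schwarz, this changes $J$ by $O(\sigma\sqrt\eta)$.

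**Conventions for the reductions.** We set $\gamma=1$ and use acyclic networks in which each edge is present at one time only. A *relay* has $w_n=0$ and passes on only its latent state. Its own events do not depend on the deletions and affect nothing.

In both reductions every count has bounded second moment, so $\sigma$ is polynomial. In a YES instance, $R^*$ is bounded below by a positive constant. An inverse-polynomial $\zeta$ therefore makes $\zeta\sigma$ an arbitrarily small fixed fraction of $R^*$.

### D.2 The Ratio $1-1/e$ Cannot Be Exceeded

We use the following form of Feige's (1998) theorem, stated by Kapralov et al. (2013, Section 2). The cyclic shifts below are also taken from that paper.

> For every $\epsilon>0$ the following is NP-hard. Given subsets $S_{j,i}$ of a universe $U$, arranged in $k$ groups of $q$ sets each, distinguish these two cases. YES: one set from each group can be chosen so as to cover $U$. NO: any $l\le2k$ sets cover at most a fraction $\chi(l)+\epsilon$ of $U$, where $\chi(l)=1-(1-1/k)^l$.

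We may assume that $k$ is large, since bounded $k$ can be handled by enumeration.

*Proof of Theorem 2(2).* Build $Kq$ channels of relays, indexed by $c=1,\dots,Kq$. Each starts with the all-ones latent vector in $\mathbb R^U$. There are $kq$ successive stages $(j,i)$, each lasting two time steps.

At stage $(j,i)$, channel $c$ splits into two routes, which then merge. The coordinates in $S_{j,\,i+c\bmod q}$ take a route whose first edge is deletable. The other coordinates take a route that cannot be deleted.

Choose rationals $a<b$ with $f(a)<f(b)$. At the end of each channel, coordinate $u$ feeds a sink with intensity $f(a+(b-a)h_u)$. The expected number of events averted is proportional to $W\in[0,1]$, the fraction of $U$ covered by the deleted sets, averaged over channels.

In the YES case, delete the chosen sets in every channel. This takes exactly $K$ deletions per stage and gives $W=1$.

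In the NO case, let $\tau$ be the tangent to the concave function $\chi$ at $k$. Since $\chi'(k)\ge(1-\chi(k))/k$, we have $\tau(2k)\ge1$. So a channel with $l$ deletions has coverage at most $\tau(l)+\epsilon$, for every $l$. There are at most $Kkq$ deletions in total, so the average of $l$ over channels is at most $k$. For small $\epsilon$ and large $k$, every run satisfies

$$W\le\chi(k)+\epsilon\le1-1/e+\delta/4.$$

A policy with ratio $1-1/e+\delta$ has $\mathbb EW\ge1-1/e+\delta/2$ in the YES case. It then exceeds the NO bound with probability at least $\delta/4$. Simulating it decides an NP-hard problem with one-sided error. ∎

### D.3 Nonconvex Links

Any failure of convexity can be amplified into a gate that stays almost fully active until both of its inputs are cut.

**Lemma 4.** *Let $f$ be a nonconvex link and let $\eta>0$. There is a finite acyclic $f$-Hawkes network, with rational parameters and a latent input $s$, that has the following property. If $\Delta(s)$ is the expected number of events averted by lowering the input from $1$ to $s$, then $\Delta(0)>0$ and $0\le\Delta(1/2)\le\eta\,\Delta(0)$.*

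*Proof.* The graph of $f$ lies strictly above one of its chords somewhere. Let $(a,b)$ be a connected component of the set where this happens. The graph meets the chord at $a$ and $b$. Monotonicity then forces $f(b)>f(a)$. Define

$$\bar f(s)=\frac{f(a+(b-a)s)-f(a)}{f(b)-f(a)}.$$

Then $\bar f(0)=0$, $\bar f(1)=1$, and $s<\bar f(s)\le1$ on $(0,1)$. The iterates $\bar f^{\circ L}(1/2)$ increase to a fixed point, which must be $1$. Fix $L$ with $\bar f^{\circ L}(1/2)>1-\eta$.

Use $L$ levels of nodes, with $P$ nodes in each of the first $L-1$ levels and $P^2$ nodes in the last. Put $s_0=s$. Give each node of level $j$ the intensity $f(a+(b-a)s_{j-1})$, and define

$$s_j=\frac{(\text{average count in level }j)-f(a)}{f(b)-f(a)}.$$

The argument of $f$ is affine in the previous level's counts, with positive coefficients. So this is an $f$-Hawkes network.

Given $s_{j-1}$, the variable $s_j$ has mean $\bar f(s_{j-1})$ and variance $O((1+|s_{j-1}|)/P)$. Since $\bar f$ is Lipschitz, induction gives $s_j\to\bar f^{\circ j}(s)$ in $L^2$ as $P\to\infty$. The first $L-1$ levels contribute $O(P)$ events. Hence

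$$\Delta(s)/P^2\to(f(b)-f(a))\big(1-\bar f^{\circ L}(s)\big).$$

For large $P$ this gives $\Delta(0)>0$ and $\Delta(1/2)<\eta\Delta(0)$. Expected counts are continuous in the finitely many parameters, so these strict inequalities survive rational approximation. Finally, $\Delta(1/2)\ge0$ by monotonicity. ∎

We use the hardness of label cover (Arora et al., 1998; Raz, 1998).

> For every $\rho>0$ there is a finite alphabet $\Sigma$ for which the following is NP-hard. Given $C$ constraints, each on two distinct variables with values in $\Sigma$, distinguish these two cases. YES: some assignment satisfies every constraint. NO: no assignment satisfies more than $\rho C$ constraints.

*Proof of Theorem 2(3).* Take $\rho=\alpha/(8K'^2)$, and then take $\eta=\alpha/(4|\Sigma|^2)$.

Give each variable $v$ its own time step. For each label $a\in\Sigma$, send a unit signal $(v,a)$ along a path of relays. Its only deletable edge is the one crossed at the time of $v$.

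After all these times, add one gate from Lemma 4 for each constraint $(v,v')$ and each label pair $(a,a')$ that satisfies it. The gate's input is the average of the signals $(v,a)$ and $(v',a')$. No edge of a gate is deletable.

Let $WC$ be the number of gates with both signals deleted, so that $W\le K'^2$. There are at most $|\Sigma|^2C$ gates, and they operate after all decisions have been made. Every policy therefore satisfies

$$R(\pi)\le C\Delta(0)\,(\mathbb EW+\alpha/4). \tag{8}$$

In the NO case, fix any run. Give each variable a uniformly random label among those deleted at its time, or an arbitrary label if none was deleted. Each doubly deleted pair is chosen with probability at least $1/K'^2$. Different pairs for the same constraint are chosen on disjoint events. The expected number of satisfied constraints is thus at least $WC/K'^2$. It follows that $W\le K'^2\rho=\alpha/8$ in every run.

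In the YES case, deleting the labels of a satisfying assignment shows that $R^*\ge C\Delta(0)$. For small $\zeta$, a policy with ratio $\alpha$ has $R(\pi)\ge\frac34\alpha C\Delta(0)$. By (8), $\mathbb EW\ge\alpha/2$. Hence $W>\alpha/4$ with probability at least $\alpha/(4K'^2)$. Simulating the policy decides label cover with one-sided error. ∎

## Appendix E: Technical Details of the Mean-Field Example

*Proof of Theorem 3.* Take $n$ large, and set $p=n^{-2/3}$, $L=n^4$, $P=16n^2$ and $v_i=1+i/n$. The network runs $n$ successive rounds.

- Round $i$ starts with a trigger count $Z_i\sim\mathrm{Poi}(p)$, which is stored in a node of zero intensity.
- In each of $L$ subsequent steps, each of $P$ leaves fires with intensity $Z_i/P$.
- Every leaf event deposits $v_i/L$ in reservoir $i$, through that leaf's deletable edge. Reservoirs have zero intensity and retain their contents.
- Each of these steps also offers a deletable decoy edge. Deleting it averts $1/(nL)$ expected events at a separate node.

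After the last round, all reservoirs send their contents to a sink in a single step, each along its own deletable edge. The sink then fires with intensity equal to the total it receives.

**The optimal policy.** Consider the policy that deletes the edge of a leaf that has just fired, whenever there is one. In a round with $Z_i\ge1$, such a leaf exists with probability at least $1-1/e$ at each step. Therefore

$$R^*\ge n(1-e^{-p})(1-1/e)=\Omega(n^{1/3}).$$

**A typical run.** Let $\mathcal G$ be the event that the following two conditions hold. First, every $Z_i$ is at most $1$. Second, in each round with $Z_i=1$, the number of leaf events in the first $j$ steps is within $L/(16n)$ of $j$, for all $j\le L$. Kolmogorov's maximal inequality gives

$$\Pr(\mathcal G^c)\le np^2+256n^3/L=O(n^{-1/3}).$$

We claim that on $\mathcal G$ the planner never blocks a deposit. Consider a step of a round with $Z_i=1$, and suppose it has blocked none so far. Its predictions satisfy these bounds.

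- Without leaf deletions, reservoir $i$ will hold at least $v_i-\frac1{8n}$.
- Every other reservoir will hold at most $v_i-\frac7{8n}$. For later rounds the prediction is at most $2p$.
- A current leaf deletion blocks at most $\frac2L+\frac1{4n}\le\frac1{2n}$.
- All future leaf deletions together block at most $nL\cdot\frac2{LP}=\frac1{8n}$.

Apart from decoys, a plan that does not delete the final edge of reservoir $i$ thus gains at most $v_i-\frac1{4n}$. It is strictly worse than deleting all remaining decoys and then that edge. So every optimal plan ends by cutting off reservoir $i$. Under such a plan a current leaf deletion adds nothing, and the planner takes the decoy. This proves the claim.

**The planner's gain.** On $\mathcal G$ the planner gains at most one reservoir and all decoys, which is at most $4$. In any run it gains at most $1+Y$, where $Y$ is the total deposit without deletions. The rounds are independent, and each contributes mean at most $2p$ and variance at most $8p$ to $Y$. Hence $\mathbb EY^2=O(n^{2/3})$. By Cauchy–Schwarz,

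$$R(\pi_{\mathrm{MF}})\le4+\sqrt{\mathbb EY^2\,\Pr(\mathcal G^c)}=O(n^{1/6}).$$

Thus $R(\pi_{\mathrm{MF}})/R^*=O(n^{-1/6})$, which is below $\delta$ for large $n$. ∎
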